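# Translation-Invariant Level Statistics of the Ensembles exp[−Tr V(H)] Are Wigner–Dyson at Almost All Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ levels with joint law proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_i\mu(dx_i)$. Here $\beta>0$ is fixed and $\mu$ is any nonatomic weight, which may depend on $N$. For $\beta=1,2,4$ this covers every invariant ensemble $\exp[-{\rm Tr}\,V(H)]$. We prove that, at all but a vanishing fraction of the positions in the unfolded spectrum, local statistics that are asymptotically translation invariant are those of the ${\rm Sine}_\beta$ process. The statistics are taken at a fixed position, without spectral averaging, and the result is uniform in $\mu$. Hence, on a positive fraction of its spectrum, no such ensemble has a translation-invariant limit with linear number variance, as is expected at the Anderson transition. An example shows that the exceptional fraction can vanish arbitrarily slowly.

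## I. INTRODUCTION

Three kinds of level statistics are believed to occur in a disordered conductor. The metal has Wigner–Dyson (WD) statistics and the insulator has Poisson statistics. At the Anderson transition, simulations show a third kind, which combines level repulsion with a linear number variance [1]. In each case the limiting process of levels is translation invariant.

The simplest candidates for a random matrix theory of these statistics are the invariant ensembles

$$P(H)\propto e^{-{\rm Tr}\,V(H)}.\tag{1.1}$$

For regular, strongly confining $V$, their bulk statistics are WD. For a general symmetry index $\beta$ this means the ${\rm Sine}_\beta$ process [2,3]. Muttalib, Chen, Ismail and Nicopoulos [4] found that this fails when $V$ grows like $\ln^2|x|$. The density then varies on the scale of the level spacing, and the spectrum must be unfolded by a nonlinear map. Canali and Kravtsov [5] showed that the levels near $x$ are correlated with "ghost" levels near $-x$.

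Canali [6] studied these ensembles by mean field theory and simulation. For one value of the coupling he found that both the spacing distribution and the slope of the number variance match those of the critical Anderson model. He left open whether the agreement is accidental. The proposed universality class was developed further in Refs. [7–9].

This leads to a question about all potentials. Can some choice of $V$, followed by unfolding, produce translation-invariant bulk statistics other than WD?

There is evidence against this in special cases. The familiar $\sin/\sinh$ kernel for $\beta=2$ neglects small periodic terms [8,10]. Coulomb systems with a uniform background on a line or in a tube break translation symmetry [11–13]. But these facts concern particular weights. They leave open that a correction to $V$, on either half-line, removes the oscillations from the unfolded levels on one half-line. The converse theorems known to us concern $\beta=2$ with a fixed weight and linear rescaling [14], or they assume the equilibrium equations of the homogeneous log-gas [15–17].

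In this paper we answer the question in the negative, for every $\beta>0$ and every nonatomic weight, with "bulk" meaning a positive fraction of the levels. The proof has three parts.

Firstly, we take two independent copies of the spectrum and condition on their union. The potential drops out and a ferromagnetic height model remains. This gives estimates that hold for all weights.

Secondly, we treat densities that vary geometrically from level to level, as they do under weak confinement. This is the main step. If the statistics were translation invariant, they would stay so under a slowly varying fugacity. A large fugacity draws in all the ghost levels that can be drawn in, and leaves a crystal with a uniformly random phase. But two copies can be cut and recombined at bounded cost, which is impossible for such a crystal.

Finally, in the remaining case we show that translations must act on the original variable by Möbius maps. The unfolding is then linear, and the uniqueness theorem of Assiotis [16] identifies the limit.

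Several ideas are borrowed. The passage from logarithmic charges to an inverse-square chain goes back to Anderson and Yuval [18]. Treating the signs of a height function as Ising spins is a known device; see Ref. [19]. For other log-concavity properties of Coulomb gases see Ref. [20]. The counting argument of Sec. IV A adapts an idea of Benjamini and Schramm [21]. The entropy estimate of Sec. IV B is of the kind used by Fröhlich and Pfister [22]. The phase used in Sec. IV D is that of Aizenman, Goldstein and Lebowitz [12].

The plan is as follows. Section II states the theorem and Sec. III develops the two-replica estimates. Section IV excludes a rapidly varying density, and Sec. V completes the proof. Section VI treats the Anderson model and the sharpness of the result. Section VII concludes.

## II. THE PLASMA MODEL, SPECTRUM UNFOLDING AND THE MAIN THEOREM

Fix $\beta>0$. A *weight* is a finite nonatomic measure $\mu$ on $\mathbb R$ for which

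$$\mathbb P(dx_1\cdots dx_N)\propto\prod_{i<j}|x_i-x_j|^\beta\prod_i\mu(dx_i)\tag{2.1}$$

can be normalized. The ensembles (1.1) have $\mu=e^{-V}dx$. Put

$$X=\sum_i\delta_{x_i},\qquad \rho=\mathbb EX,\qquad u(x)=\rho(-\infty,x],\qquad x(s)=\min\{x:u(x)=s\}.$$

We call $\rho(A)$ the *mass* of $A$. The unfolded levels $u(x_i)$ have mean density one on $[0,N]$. The *local statistics at position $s$* are the law $\mathsf P^s$ of $\sum_i\delta_{u(x_i)-s}$. These laws form a tight family.

Let $d$ be a bounded-Lipschitz metric for convergence in law of point processes. Let $\mathcal S$ be the closed set of translation-invariant laws. We normalize ${\rm Sine}_\beta$ to intensity one.

**Theorem 1.** *For every $\beta>0$ and $\epsilon>0$ there are $\delta>0$ and $N_0$ with the following property. Let $N\ge N_0$ and let $\mu$ be any weight. For all $s\in(0,N)$ outside a set of Lebesgue measure at most $\epsilon N$, the inequality $d(\mathsf P^s,\mathcal S)\le\delta$ implies*

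$$d(\mathsf P^s,{\rm Sine}_\beta)\le\epsilon,\qquad 
\sup_{|t|\le1/\epsilon}\Big|\frac{x(s+t)-x(s)}{x(s+1)-x(s)}-t\Big|\le\epsilon .\tag{2.2}$$

The second inequality says that unfolding produces translation invariance only where a linear rescaling would already have done so.

**Corollary 2.** *Let the weights $\mu_N$ be arbitrary, and suppose that $\mathsf P^s\to P$ uniformly for $s$ in sets $E_N$ of measure at least $cN$, with $c>0$. If $P$ is translation invariant, then $P={\rm Sine}_\beta$. Translation invariance is automatic if $E_N$ is an interval up to a set of measure $o(N)$.*

The first assertion is immediate from the theorem. For the second, given $t$, choose $s$ with both $s$ and $s+t$ in $E_N$.

We use the following characterization.

**Theorem A** (Assiotis [16, Theorem 1.1]). *A translation-invariant point process that has finite renormalized electric energy and satisfies the canonical Dobrushin–Lanford–Ruelle (DLR) equations is ${\rm Sine}_\beta$.*

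The energy is recalled in Sec. V C. The DLR equations [15] say the following for each bounded Borel set $W$. Given $X$ outside $W$ and the number $X(W)$, the points in $W$ have density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\ \prod_i\ \lim_{T\to\infty}\prod_{y\in X\setminus W,\ |y|\le T}|1-x_i/y|^\beta .\tag{2.3}$$

We prove Theorem 1 by contradiction. It suffices to take $N\to\infty$, weights $\mu_N$, and sets $E_N$ with

$$|E_N|\ge\epsilon N,\qquad \sup_{s\in E_N}d(\mathsf P^s,\mathcal S)\to0,\tag{2.4}$$

and to find $s_N\in E_N$ for which both left-hand sides in (2.2) tend to zero along a subsequence. We pass to subsequences freely.

Choose $\vartheta_N\in[0,1)$ so that $\vartheta_N+\mathbb Z$ contains at least $\epsilon N$ points of $E_N$. Put $a_j=x(\vartheta_N+j)$. The *cells* $I_j=(a_j,a_{j+1}]$, $1\le j\le N-2$, have mass one. Call $j$ *good* if $\vartheta_N+j\in E_N$. Seen from a fixed distance from good indices, every limit of the local statistics is translation invariant.

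Affine changes of the variable $x$ preserve the class (2.1), and we use them without comment.

## III. TWO REPLICAS OF THE PLASMA

Everything in this section holds for an arbitrary weight, with constants depending only on $\beta$.

### A. The height model

Let $X'$ be an independent copy of $X$ and put $Z=X+X'$. Give a point $z$ of $Z$ the sign $\sigma_z=1$ if it belongs to $X$, and $\sigma_z=-1$ otherwise. Given $Z$, the signs are distributed on the set $\sum\sigma_z=0$ with probability proportional to

$$\exp\Big[\frac\beta2\sum_{z<z'}\sigma_z\sigma_{z'}\ln|z-z'|\Big].\tag{3.1}$$

The weight $\mu$ has disappeared. Define the height $h(x)=(X-X')(-\infty,x]$ and the energy

$$\mathcal E=\iint_{x<y}\Big\lfloor\frac{(h(x)-h(y))^2}{4}\Big\rfloor\frac{dx\,dy}{(x-y)^2}.\tag{3.2}$$

**Lemma 3.** *Given $Z$, expression (3.1) is proportional to $e^{-\beta\mathcal E}$. Moreover $\mathbb E\,\mathcal E\le N\beta^{-1}\ln4$.*

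*Proof.* For $x<y$,

$$(h(y)-h(x))^2=Z(x,y]+2\sum_{x<z<z'\le y}\sigma_z\sigma_{z'}.$$

Subtract the same identity for the alternating signs. For these signs the left side is the indicator that $Z(x,y]$ is odd. The difference of the left sides is therefore $4\lfloor(h(y)-h(x))^2/4\rfloor$.

Integrate against $(x-y)^{-2}$ over $-T<x<y<T$. A pair $z<z'$ receives the factor $\ln(T/2)-\ln|z-z'|+o(1)$. The terms $\ln(T/2)$ cancel, because $\sum_{z<z'}\sigma_z\sigma_{z'}=-N$ for all admissible signs. This proves the first claim.

There are at most $4^N$ choices of signs, and the alternating one has $\mathcal E=0$. Hence $\mathbb E[e^{\beta\mathcal E}\mid Z]\le4^N$, and Jensen's inequality gives the second claim. ∎

### B. Number fluctuations

For $0<r<r'$ let $\mathcal A(r,r')=\{r<|x|\le r'\}$. The *width* of this annulus is

$$\kappa=\int_r^{r'}\!\!\int_{-r'}^{-r}\frac{dx\,dy}{(x-y)^2}=\ln\frac{(r+r')^2}{4rr'} .$$

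Write $D(r)=(X-X')[-r,r]$.

**Lemma 4.**

*(a) For every interval $I$, the law of $X(I)$ is log-concave, with no gaps in its support.*

*(b) Let $\mathcal A=\mathcal A(r,r')$ have width $\kappa$, and let $k\ge0$ and $m\ge2k+2$ be integers. Each of the events $\{D(r)=m,\ X'(\mathcal A)\le k\}$ and $\{D(r')=-m,\ X'(\mathcal A)\le k\}$ has probability at most $\exp[-\beta\kappa(\lfloor m/2\rfloor-k)^2]$.*

*(c) Let $\mathcal A_-,\mathcal B,\mathcal A_+$ be consecutive annuli of total mass at most $w$, where $w\ge1$. If $\mathcal A_\pm$ have width at least $\kappa\ge1$, then $\mathbb P(X(\mathcal B)\ge t)\le Ce^{-c\kappa t^2}$ for $t\ge60w$.*

*Proof.* Fix points $y,y'$ and positive integers $p,p'$. Put $g=h-h(y')-p'$, regarded as a function on the circle $\mathbb R\cup\{\infty\}$. Condition on $Z$ and on $|g|$. What remains random is the sign of $g$ on each maximal arc where $g\ne0$. The sign at $y'$ is fixed and all other choices are allowed. By Lemma 3 these signs form an Ising model in zero field, with couplings

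$$J_{AB}=\frac\beta2\iint_{A\times B}\frac{|g(x)g(x')|}{(x-x')^2}\,dx\,dx'\ge0 .$$

Suppose that $|g(y)|=p$ and that $y,y'$ lie in different arcs $A,B$. If $J_{AB}$ is removed, Griffiths' first inequality [23] says that equal signs on $A$ and $B$ are at least as likely as opposite signs. Restoring $J_{AB}$, we obtain for the conditional probabilities

$$\mathbb P\big(h(y)-h(y')=p'+p\big)\le e^{-2J_{AB}}\,\mathbb P\big(h(y)-h(y')=p'-p\big).\tag{3.3}$$

In all other cases the left side is zero.

For (a), let $I=(y',y]$ and $\pi_k=\mathbb P(X(I)=k)$. For $k\ge l+2$, apply (3.3) on the event $Z(I)=k+l$, with $p=1$ and $p'=k-l-1$. This gives $\pi_k\pi_l\le\pi_{k-1}\pi_{l+1}$.

For the first event in (b), take $y=r$, $y'=-r$, $p=\lfloor m/2\rfloor$ and $p'=m-p$. The function $h$ decreases only at points of $X'$. On the event in question we therefore have $g\ge p-k$ on $[r,r']$ and $g\le k-p$ on $[-r',-r]$. Thus $2J_{AB}\ge\beta\kappa(p-k)^2$. For the second event take $y=-r'$ and $y'=r'$.

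For (c), put $k=\lceil2w\rceil$. With probability at least $1/2$, independently of $X$, the copy $X'$ has at most $k$ points in the three annuli. If also $X(\mathcal B)\ge t$, then an event of (b) occurs for $\mathcal A_+$ or $\mathcal A_-$, with $m\ge(t-k)/2\ge9k$. Now sum over $m$, using $\lfloor m/2\rfloor-k\ge m/3$. ∎

A law as in (a) that has an atom of size $a$ has tails at most $Ce^{-cat}$ at distance $t$ from its mode. We use two consequences, which also apply to limits of such laws.

- **(L1)** A tight family of these laws has uniformly bounded moments of every order.
- **(L2)** Let $\xi,\xi'$ be independent with the same such law, and let $\mathbb P(|\xi-\xi'|\le K)\ge a$. Then $\|\xi-\xi'\|_{\exp}\le C(1+K)/a$.

Here $\|\xi\|_{\exp}=\inf\{t:\mathbb Ee^{|\xi|/t}\le2\}$, which is a norm.

Let $e_j$ be the expected integral of the integrand of (3.2) over $I_j\times\mathbb R$. Then

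$$\sum_je_j\le CN,\qquad 
\mathbb E\int(h(y)-h(a_j))^2\frac{|I_j|\,dy}{|I_j|^2+(y-a_j)^2}\le C(1+e_j).\tag{3.4}$$

The first bound is Lemma 3. For the second, average the inequality

$$(h(y)-h(a_j))^2\le2Z(I_j)^2+2+8\lfloor(h(y)-h(x))^2/4\rfloor$$

over $x\in I_j$, and use (L1).

### C. Exchanging the replicas inside an interval

Fix an annulus $\mathcal D=\mathcal A(r_-,r_+)$ with $r_+\ge4r_-$. The levels outside it enter through

$$\alpha_k=\sum_{|z|\le r_-}\sigma_zz^k,\qquad \gamma_k=\sum_{|z|>r_+}\sigma_zz^{-k},\qquad 
F=Z(\mathcal D)+\sup_{k\ge1}\frac{|\alpha_k|r_-^{-k}+|\gamma_k|r_+^k}{k}.$$

Put $Y(r)=\int|h(y)-h(r)|\,r\,dy/(r^2+y^2)$. Integration by parts gives

$$\frac{|\alpha_k|}{k\,r_-^{k}}\le C\big(Z(\mathcal D)+Y(r_-)\big),\qquad 
\frac{|\gamma_k|\,r_+^k}{k}\le C\big(Z(\mathcal D)+Y(r_+)\big).\tag{3.5}$$

In the boundary terms we have compared $h(-r_-)$ with its average over $[-2r_-,-r_-]$, and $h(-r_+)$ with its average over $[-r_+,-r_+/2]$.

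Let $\psi(\xi)=[-\ln(1-e^{-2|\xi|})]^{1/2}$, an integrable function on $\mathbb R$. Define

$$\Psi(t)=\sum_{z\in Z\cap\mathcal D}\psi\Big(\ln\frac{|z|}t\Big),\qquad 
\Gamma(t)=\Psi(t)^2+4F^2\Big(\frac{r_-}t+\frac t{r_+}\Big).\tag{3.6}$$

**Lemma 5.** *Let $2r_-\le t\le r_+/2$ and $D(t)=0$. Exchanging $X$ and $X'$ in $[-t,t]$ changes the logarithm of (3.1) by at most $\beta\Gamma(t)$. The exchange leaves the function $\Gamma$ and the zero set of $D$ unchanged.*

*Proof.* Since $D(t)=0$, the change is

$$-\beta\sum_{|z|\le t<|z'|}\sigma_z\sigma_{z'}\ln|1-z/z'|
=\beta\sum_{k\ge1}\frac1k\Big(\sum_{|z|\le t}\sigma_zz^k\Big)\Big(\sum_{|z'|>t}\sigma_{z'}z'^{-k}\Big).$$

By Cauchy–Schwarz in $k$, the pairs with both points in $\mathcal D$ contribute at most $\beta\Psi(t)^2$. The other pairs contribute at most

$$\beta F^2\sum_{k\ge1}\big[(r_-/t)^k+(t/r_+)^k+k(r_-/r_+)^k\big].$$

This proves the bound. The exchange preserves $Z$, $|\alpha_k|$, $\gamma_k$ and $|D|$, which proves the last statement. ∎

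The exchange cuts the spectrum at $t$ and at the ghost position $-t$ simultaneously.

## IV. A RAPIDLY VARYING DENSITY IS INCOMPATIBLE WITH TRANSLATION INVARIANCE

Call $I_j$ *$(K_0,R)$-steep* if the $R$ cells next to it on one side have total length at most $K_0|I_j|$. The model case is the density $1/|x|$ of logarithmic confinement, where one $K_0$ serves for all $R$.

**Proposition 6.** *Under (2.4), for every $k\in\mathbb Z$ and $K_0\ge1$,*

$$\lim_{R\to\infty}\ \limsup_{N\to\infty}\ \frac1N\#\{j\text{ good}: I_{j+k}\text{ is }(K_0,R)\text{-steep}\}=0 .$$

The proof occupies this section. Suppose that the proposition fails. Then, along a subsequence and for some $R_N\to\infty$, at least $cN$ cells are $(K_0,R_N)$-steep and at distance $|k|$ from a good index. By (3.4) we may assume that they have $e_j\le C$. By reflection we may assume that their short side is on the left. Constants may now depend on these data.

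### A. A chain of annuli

Put $K_1=2K_0+2$. For each of these cells choose a dyadic interval $J$ with

$$[a_j-K_1|I_j|,\ a_j+K_1|I_j|]\subset J,\qquad |J|\le12K_1|I_j| .$$

By the standard one-third trick this is possible in one of three fixed dyadic systems. A given $J$ serves at most $12K_1$ cells. Keep one system and one residue class of dyadic generations. This leaves at least $c'N$ distinct intervals, any two of which are disjoint or nested with length ratio at least $192K_1$. To each we attach one of its cells.

Each interval has mass at least $R_N$. The forest that they form under inclusion therefore has at most $N/R_N$ leaves. It splits into at most $2N/R_N$ chains $J_0\subset J_1\subset\cdots$, in which $J_i$ is the only child of $J_{i+1}$. The sets $J_{i+1}\setminus J_i$, taken over all chains, are disjoint.

Start from a uniformly chosen interval and read the integers $1+\lfloor\rho(J_{i+1}\setminus J_i)\rfloor$ upward along its chain. As $N\to\infty$ this random sequence is tight, and any limit is stationary with finite mean. Fix a realization of the limit whose initial segments all have positive probability, and which satisfies Birkhoff's theorem together with its truncations. Each initial segment of this realization occurs in some chain for all large $N$.

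Take such a piece of chain, and put the origin in $J_0$. For $i\ge1$ let $(r_i-d_i,r_i]$ be the cell attached to $J_i$. The interval of length $K_0d_i$ to the left of this cell has mass at least $R_N$. For large $N$ it must therefore meet $J_0$. Since $|J_{i-1}|\le d_i/16$, it follows that

$$\tfrac12d_i\le r_i\le(K_0+\tfrac32)d_i,\qquad J_{i-1}\subset[-r_i/8,r_i/8],\qquad[-r_i,r_i]\subset J_i .$$

In particular $\mathcal A(r_i,r_{i+1})\subset J_{i+1}\setminus J_{i-1}$. Also, (3.4) gives $\mathbb EY(r_i)\le C$.

After renumbering we have obtained a fixed sequence $(m_i)$ with

$$\sum_{i<n}m_i\le Cn,\qquad\lim_{T\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i<n}m_i\,1_{m_i>T}=0 .\tag{4.1}$$

For every $n$ there are ensembles, with $N\to\infty$, and radii $r_0<\dots<r_n$ such that

$$r_{i+1}\ge8r_i,\qquad\rho(\mathcal A(r_i,r_{i+1}))\le m_i,\qquad\mathbb EY(r_i)\le C .\tag{4.2}$$

Shift $u$ so that $u(r_0)=0$. The numbers $s_i=u(r_i)$ are strictly increasing integers, and we may take them independent of $N$. The unfolded process converges, as $N\to\infty$, to a translation-invariant law $P_n$.

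### B. A slowly varying fugacity

Take $n=q^{11}$, $b=q^{10}$ and $\ell=q^4$, where $q$ is a large integer. Divide

$$\mathcal D=\mathcal A(r_\ell,r_{n-\ell})$$

into the *blocks* $\mathcal B_k=\mathcal A(r_{k\ell},r_{(k+1)\ell})$. Let $w_k$ be the sum of $m_i$ over $(k-1)\ell\le i<(k+2)\ell$, so that $w_k\ge\ell$. By Lemma 4(c),

$$\mathbb P(X(\mathcal B_k)\ge t)\le Ce^{-c\ell t^2}\quad(t\ge60w_k),\qquad 
\mathbb P(X(\mathcal D)\ge t)\le Ce^{-c\ell t^2}\quad(t\ge Cn).\tag{4.3}$$

Choose $0\le f\le1$ with $|f''|\le C/b^2$, equal to one on $[s_{2b},s_{n-2b}]$ and zero outside $[s_b,s_{n-b}]$. Put

$$S=\sum_if(u(x_i)),\qquad \mathbb P_\lambda=\frac{e^{\lambda S}}{\mathbb Ee^{\lambda S}}\,\mathbb P,\qquad\lambda\ge0 .$$

The law $\mathbb P_\lambda$ is again of the form (2.1), so Lemmas 4 and 5 apply to two independent copies of it. We keep the original unfolding $u$. From now on $\lambda$ is fixed before $n\to\infty$, and **all constants are independent of $\lambda$**.

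Since $0\le S\le X(\mathcal D)$, (4.3) gives $\mathbb Ee^{\lambda S}\le2e^{C\lambda n}$ for large $n$. By Cauchy–Schwarz,

$$\mathbb P_\lambda(A)\le Ce^{C\lambda n}\,\mathbb P(A)^{1/2}$$

for events $A$ involving one or both replicas. As $\ell^3/n\to\infty$, (4.3) now gives

$$\mathbb E_\lambda X(\mathcal B_k)\le Cw_k,\qquad\mathbb E_\lambda X(\mathcal D)\le Cn .\tag{4.4}$$

By (L2), (4.2) and the triangle inequality, $\|Y(r_i)\|_{\exp}\le C$ under $\mathbb P$. Together with (3.5) and (4.3), this gives

$$\mathbb P_\lambda(F>Cn^2)\to0 .\tag{4.5}$$

We next show that the fugacity preserves translation invariance on the scale $\ell$. Fix $n$ and let $N\to\infty$. By (4.3), the unfolded process under $\mathbb P_\lambda$ converges to $P^f\propto e^{\lambda X(f)}P_n$. Because $P_n$ is invariant, the translates of $P^f$ are the laws $P^{f_t}$, where $f_t=f(\cdot-t)$, and they all have the same normalization. For $|t|\le b/2$ the relative entropies therefore satisfy

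$${\rm Ent}(P^f|P^{f_t})+{\rm Ent}(P^f|P^{f_{-t}})=\lambda\,E_{P^f}X(2f-f_t-f_{-t})\le C\lambda t^2n/b^2.\tag{4.6}$$

We used (4.4) and Fatou's lemma. Both entropies are nonnegative, and the bound tends to zero for $t=O(\ell)$.

Choose $N=N(n)$ so large that, for every integer $\lambda\le n$ and every $a\in[0,s_n]$, the unfolded process seen from $a$ is within $d$-distance $1/n$ of its limit. Pinsker's inequality then gives the following.

- **(T)** For fixed integer $\lambda$, the laws under $\mathbb P_\lambda$ of the unfolded process, seen from two points of $[0,s_n]$ at distance $O(\ell)$, have $d$-distance tending to zero.

### C. Cuts and saturation

We have $\int_0^\infty\Psi(t)\,dt/t=CZ(\mathcal D)$. By (4.4) there are therefore deterministic radii $t_i\in[r_i,2r_i]$, for $2b\le i<n-2b$, with

$$\sum_i\mathbb E_\lambda\Psi(t_i)\le C_1n .\tag{4.7}$$

Increase $C_1$ so that $C_1\ge5$, $\sum_kw_k\le C_1n$ and $\mathbb E_\lambda X(\mathcal B_k)\le C_1w_k$. By (4.1) we can fix $K$ such that, for large $n$,

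$$\text{any family of at most }\frac{4C_1n}{K\ell}\text{ blocks has }\ \sum\mathbb E_\lambda X(\mathcal B_k)\le\frac n4 .\tag{4.8}$$

Say that $t_i$ is a *cut* if $D(t_i)=0$ and $\Gamma(t_i)\le\Gamma_0$. We claim that there are constants $\Gamma_0$ and $\delta_0>0$ such that, for large $n$,

$$\mathbb E_\lambda\Psi(t_i)\le2K\quad\Longrightarrow\quad\mathbb P_\lambda(t_i\text{ is a cut})\ge\delta_0 .\tag{4.9}$$

Indeed, the hypothesis bounds the mean number of levels in $\mathcal A(t_i,4t_i)$. Lemma 4(b) and symmetry then give a constant $m$ with $\mathbb P_\lambda(|D(t_i)|<m)\ge1/2$. Zero is the most likely value of a difference of two independent, identically distributed integers. Hence $\mathbb P_\lambda(D(t_i)=0)\ge1/(4m)$. The second term of $\Gamma(t_i)$ is at most $CF^28^{-b}$, which tends to zero in probability by (4.5). Markov's inequality for $\Psi(t_i)$ proves (4.9).

Let $M$ be the number of pairs of consecutive cuts $t_i<t_{i'}$ with $h(t_i)\ne h(t_{i'})$.

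**Lemma 7.** *For every $\eta>0$ there is an integer $\lambda$ such that $\mathbb E_\lambda M\le5\eta n$ along a subsequence of $n$.*

*Proof.* The functions $n^{-1}\ln\mathbb Ee^{\lambda S}$ are convex and lie between $0$ and $C\lambda+o(1)$. Along a subsequence they converge to a convex function $\Lambda$, whose slope has a finite limit $\varrho_*$ at infinity. Choose $\lambda$ with $\Lambda(\lambda)-\Lambda(\lambda-1)>\varrho_*-\eta$. Exponential Chebyshev bounds give

$$\mathbb P_\lambda\big(S\le(\varrho_*-\eta)n\big)\to0,\qquad 
\frac1n\ln\mathbb P_\lambda\big(S\ge(\varrho_*+\eta)n\big)\to-\infty .\tag{4.10}$$

For the second limit we use $\Lambda(\lambda+\lambda')-\Lambda(\lambda)\le\lambda'\varrho_*$ with $\lambda'$ arbitrarily large.

Let $M_-$ count the pairs of consecutive cuts with $h(t_{i'})<h(t_i)$. Exchange the replicas in each of the corresponding annuli $\mathcal A(t_i,t_{i'})$. This raises $S$, evaluated on the first replica, by at least $M_-$.

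The operation is a composition of at most $n$ exchanges of the kind in Lemma 5, each made at a cut. It therefore changes (3.1) by a factor of at most $e^{\beta\Gamma_0n}$. It is at most $2^n$-to-one. Consequently

$$\mathbb P_\lambda\big(S>(\varrho_*-\eta)n,\ M_-\ge2\eta n\big)\le2^ne^{\beta\Gamma_0n}\,\mathbb P_\lambda\big(S\ge(\varrho_*+\eta)n\big)\to0 .$$

By (4.10) and the symmetry between the replicas, $\mathbb P_\lambda(M\ge4\eta n)\to0$. Since $M\le n$, the lemma follows. ∎

### D. The limiting crystal

Fix $\eta$ and take $\lambda$ from Lemma 7. Let $M_k$ count the pairs in $M$ whose indices both belong to the block $k$. Discard the following blocks:

- those not contained in $\mathcal A(r_{2b},r_{n-2b})$;
- those with $w_k>K\ell$;
- those on which $\sum_i\mathbb E_\lambda\Psi(t_i)>K\ell$;
- those with $\mathbb E_\lambda M_k>K\eta\ell$.

By Markov's inequality, (4.8) applies to the discarded family. On the other hand, $\mathbb E_\lambda S\ge\mathbb ES\ge n-4b$. Hence the positive half of some remaining block contains at least $\ell/2$ levels on average. Let $W$ be the unfolded image of this half. Its length lies in $[\ell,K\ell]$, and its mean number of levels lies in $[\ell/2,C_1K\ell]$.

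For the rest of this section $X$, $X'$ and $Z$ denote unfolded configurations. By the Hardy–Littlewood maximal inequality, some $a$ in the middle third of $W$ has $\mathbb E_\lambda X[a-T,a+T]\le CT$ for all $T\le\ell/3$. This gives tightness. By (T), along a subsequence, the process seen from $a$ converges to one law $Q_\eta$, uniformly for $a\in W$. This law is translation invariant. By (L1) its intensity lies in $[1/(2K),C_1K]$.

We establish two further properties, with constants independent of $\eta$. Let $\tau$ exchange the parts of two configurations on the negative half-line.

**(i)** *There is a measure $\nu\le Q_\eta\otimes Q_\eta$, of total mass at least $\delta_0$, with $\tau\nu\le e^{\beta\Gamma_0}Q_\eta\otimes Q_\eta$.*

At least half of the indices of our block satisfy the hypothesis of (4.9). Take one of them. Consider the law of the pair seen from $u(t_i)$, restricted to the event that $t_i$ is a cut, and let $\nu$ be a limit point. The exchange in Lemma 5 acts on the unfolded interval $[u(-t_i),u(t_i)]$, whose length tends to infinity. This proves (i).

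**(ii)** *There is a constant $C_2$ such that, for every $L>0$, ${\rm Var}_{Q_\eta}X[0,L]\le C_2$ once $\eta$ is small enough in terms of $L$.*

Let $U(a)$ be the event that $[a,a+1]$ contains $u(t_i)$ for some cut $t_i$ of our block. A unit interval contains at most four of the points $u(t_i)$. By (4.9), the average of $\mathbb P_\lambda(U(a))$ over $a\in W$ is at least $c_0=\delta_0/(9K)$ for large $n$.

Put $p=\lceil3/c_0\rceil$ and $t=L/p!$. Average over $a\in W$ the inequality

$$\sum_{0\le j<p}1_{U(a+jt)}\le1+\sum_{0\le j<j'<p}1_{U(a+jt)\cap U(a+j't)} .$$

We find $1\le j<p$ for which $U(a)\cap U(a+jt)$ has average probability at least $p^{-2}$.

The average probability that a pair counted by $M_k$ lies in $[a,a+jt+1]$ is at most $(pt+1)K\eta$. If there is no such pair and $U(a)\cap U(a+jt)$ occurs, then

$$|(X-X')[a,a+jt]|\le Z[a,a+1]+Z[a+jt,a+jt+1].$$

The right side has bounded mean. So, for small $\eta$ and a constant $K'$,

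$$Q_\eta\otimes Q_\eta\big(|(X-X')[0,jt]|\le K'\big)\ge\tfrac12p^{-2}.$$

By (L2), the variance of $X[0,jt]$ is bounded by a constant. The interval $[0,L]$ is a union of at most $p!$ translates of $[0,jt]$, and (ii) follows.

Now let $\eta\to0$. A limit point $Q$ of $Q_\eta$ is translation invariant. By (L1) it has intensity $\varrho\in(0,\infty)$. It satisfies (i), and it satisfies (ii) for all $L$.

No such law exists. Put $A(t)=X(0,t]-\varrho t$, where $X(0,t]$ means $-X(t,0]$ for $t<0$. This is a cocycle for the translations $T_t$, and it is bounded in $L^2(Q)$. It is therefore a coboundary (see Ref. [12]):

$$A(t)=g-g\circ T_t,$$

where $g\in L^2(Q)$ may be taken orthogonal to the invariant functions. By the mean ergodic theorem,

$$g=\lim_{T\to\infty}\frac1T\int_0^TA(t)\,dt=\lim_{T\to\infty}\frac1T\int_{-T}^0A(t)\,dt .$$

Thus $g$ agrees almost surely both with a function $g_+$ of the right half of the configuration and with a function $g_-$ of the left half. Moreover $g\circ T_t=g+\varrho t$ modulo one. Hence $g$ is uniformly distributed modulo one, and its law has no atoms.

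Both $\nu$ and $\tau\nu$ are absolutely continuous with respect to $Q\otimes Q$. So, $\nu$-almost everywhere,

$$g(X)=g_+(X)=g_-(X')=g(X').$$

But the event $g(X)=g(X')$ is null for $Q\otimes Q$, while $\nu\ne0$. This contradiction proves Proposition 6. ∎

## V. THE REMAINING CASE: WIGNER–DYSON STATISTICS

By Proposition 6 we can choose $R(k,K_0)$, for all integers $k$ and $K_0\ge1$, so that the corresponding upper limits sum to less than $\epsilon/4$. By (3.4), for large $C$, at most $\epsilon N/4$ indices $j$ have $e_{j+k}>C2^{|k|}$ for some $k$. A diagonal argument now gives good indices $j_N$, with $j_N\to\infty$ and $N-j_N\to\infty$, that avoid each of these exceptional sets for large $N$.

Put $s_N=\vartheta_N+j_N$, and measure unfolded positions and cell indices from this point. The unfolded process converges to a translation-invariant law $P$, which has intensity one by (L1). Each $e_k$ stays bounded.

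By Helly's theorem, for each $k$ the maps $s\mapsto(x(s_N+s)-a_k)/|I_k|$ converge pointwise to a nondecreasing function $x^{(k)}$ with values in $[-\infty,\infty]$. The absence of steepness means that

$$x^{(k)}(s)\to\pm\infty\qquad(s\to\pm\infty).\tag{5.1}$$

### A. The unfolding does not degenerate

**Lemma 8.** *The function $x^{(0)}$ is finite and strictly increasing.*

*Proof.* We first show that no $x^{(k)}$ is finite and constant on an interval. Suppose otherwise. Use the scale of the cell $I_k$, and move the constant value to the origin. Let $(\alpha,\alpha')$ be the maximal open interval of constancy. It is bounded by (5.1).

There are radii $r_N\to0$ with $u(-r_N)\to\alpha$ and $u(r_N)\to\alpha'$. The mass of $\mathcal D=\mathcal A(r_N,r')$ tends to zero if we let $N\to\infty$ and then $r'\to0$. For fixed $r'$ its width tends to infinity. Lemma 4(b), with $k=0$, shows that $X[\alpha,\alpha']$ takes at most two values under $P$.

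For fixed $r'$ the variable $F$ is tight. For the $\alpha_k$ this follows from the bounded mass of $[-r_N,r_N]$. For the $\gamma_k$ it follows from (3.4), (3.5) and (5.1). Hence $\Gamma(\sqrt{r_Nr'})\to0$ in probability on the event $Z(\mathcal D)=0$. By Lemma 5, the measure $P\otimes P$, restricted to equal counts in $[\alpha,\alpha']$, is invariant under exchange in that interval. In other words, given the count, the configurations inside and outside are independent.

By translation invariance we may take the interval to be $[0,L]$. Let $m\ge1$ be the largest possible count. On the event $X[0,L]=m$, let $\xi$ be the first point in $[0,L]$ and $\xi'$ the first point after $L$. Let $e$ be the essential infimum of $\xi'$; it is finite by stationarity.

By independence, for small $\zeta>0$ the event $\{\xi>\zeta,\ \xi'<e+\zeta\}$ has positive probability. On it, $[\zeta,L+\zeta]$ contains at least $m$ points, hence exactly $m$. The next point is then at distance less than $e$ from $\zeta$. By translation invariance this contradicts the definition of $e$.

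Finally, suppose that $x^{(0)}$ takes an infinite value. Then $|I_k|/|I_0|\to\infty$ for some $k$, along a subsequence. Let $I_{k'}$ be the longest of the cells from $I_0$ to $I_k$. Then $x^{(k')}$ is finite and constant on $[0,1]$, which we have just excluded. ∎

### B. Conditional laws and the cross-ratio

Normalize so that $I_0=(0,1]$, and write $x(s)$ for $x^{(0)}(s)$. In the original variable, $X_N$ converges to the image $X$ of $P$ under $x(\cdot)$. The mean measure $\rho$ of $X$ is locally finite and nonatomic.

Let $H_N(y)=(X_N-\rho_N)(0,y]$, with the same sign convention as before, and let $H$ be its limit. By (3.4) and Fatou's lemma,

$$\sup_N\mathbb E\int\frac{H_N(y)^2}{1+y^2}\,dy<\infty,\qquad\mathbb E\int\frac{H(y)^2}{1+y^2}\,dy<\infty .\tag{5.2}$$

Fix $R\ge1$. For $|x|\le R$ and a configuration $\omega$ put

$$U_N(x,\omega)=\int_{|y|>2R}\ln|1-x/y|\,(\omega-\rho_N)(dy),\qquad 
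\Phi_N(x,\omega)=e^{\beta U_N(x,\omega)}\prod_{y\in\omega,\,|y|\le2R}|x-y|^\beta .$$

Integrate by parts in $U_N(x,X_N)$. This gives boundary terms at $\pm2R$ and the integral of $H_N(y)\,x/[y(x-y)]$. By (5.2), the range $|y|>T$ contributes $O(T^{-1/2})$ in $L^2$, uniformly in $x$ and $N$. Hence $U_N$ and $\Phi_N$ converge in law, uniformly in $x$ and jointly with $X_N$. Their limits $U$ and $\Phi$ are given by the same formulas in terms of $H$.

Let $\mathcal C_N$ be the mean measure of the pairs $(x,X_N-\delta_x)$ with $x\in X_N\cap[-R,R]$. By (2.1) there is a deterministic probability measure $\nu_N$ on $[-R,R]$ such that

$$\mathcal C_N(dx,d\omega)\,\Phi_N(x',\omega)\,\nu_N(dx')$$

is symmetric in $x$ and $x'$. Let $\nu_N\to\nu$. The symmetry passes to the limit: divide by $1+\sup_x\Phi_N(x,\omega)$ and use (L1).

Almost surely $X$ avoids the atoms of $\nu$, so $\int\Phi\,d\nu>0$. Therefore the conditional law of $x$ given $\omega$ is proportional to $\Phi(x,\omega)\nu(dx)$. For each fixed $x$ we have $\Phi(x,\omega)>0$ almost everywhere. It follows that $\nu$ is equivalent to $\rho$ on $[-R,R]$. In particular $\nu$ is nonatomic.

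The normalizations of the many-particle conditional laws are thus positive in the limit, and these laws converge as well. Given the exterior configuration $X_{\rm out}$ and the number of points, the points in $[-R,R]$ have law proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\prod_i\Phi(x_i,X_{\rm out})\,\nu(dx_i).\tag{5.3}$$

Return to the unfolded variable. By (5.3), the conditional density in any bounded interval has the form

$$\prod_{i<j}|x(s_i)-x(s_j)|^\beta\prod_i\phi(s_i),$$

with $\phi>0$ almost everywhere. By translation invariance it also has this form with $x(\cdot+t)$ in place of $x(\cdot)$. A long interval contains at least two points with positive probability. Comparing the two forms, with all but two variables fixed, gives

$$\frac{x(s+t)-x(s'+t)}{x(s)-x(s')}=\varphi(s)\varphi(s')$$

for almost all $s,s'$ in the interval and some function $\varphi$.

Thus $x(\cdot+t)$ and $x(\cdot)$ have the same cross-ratios. So $x(s+t)=M_t(x(s))$ at all common continuity points, for a Möbius map $M_t$. A jump of $x(\cdot)$ at $s$ would produce a jump at $s+t$ for every $t$, which is impossible. By (5.1) and Lemma 8, $x(\cdot)$ is therefore a homeomorphism of $\mathbb R$.

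Consequently $M_t$ is affine. For $t\ne0$ it has no real fixed point, so it is a translation. Since $x(0)=0$ and $x(1)=1$, we conclude that

$$x(s)=s .\tag{5.4}$$

The convergence of the unfolding maps is locally uniform, by monotonicity. This gives the second assertion in (2.2).

### C. Identification of the limit

Now $\rho$ is Lebesgue measure. By the ergodic theorem and (5.2), $H(y)/y\to0$ almost surely and in $L^2$. The integration by parts above then shows that the products in (2.3) converge locally uniformly. It also shows that shifting their cutoff has no effect in the limit.

Hence (5.3) is (2.3) multiplied by $\prod_iw(x_i)$, where $w$ is deterministic, measurable and positive almost everywhere. By consistency of conditional laws, one function $w$ serves for all $R$. Translation invariance makes $w(x+t)/w(x)$ independent of $x$ for each $t$. So $w(x)=e^{\theta x}$ up to a constant factor.

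*The field $\theta$ vanishes.* Let $v$ be smooth and compactly supported, with $\int v=1$. In a conditional law on a large interval, integrate by parts along the vector field $(v(x_1),v(x_2),\dots)$. This gives

$$\mathbb E\sum_{x\in X}\big(v'(x)+\theta v(x)\big)+\beta\lim_{T\to\infty}\mathbb E\sum_{\{x,y\}\subset X\cap[-T,T]}\frac{v(x)-v(y)}{x-y}=0 .$$

The pair sum converges in $L^1$, by (5.2), (L1) and Cauchy–Schwarz. Replacing its cutoff by $|x-y|\le T$ changes its expectation by $O(1/T)$. With that cutoff the expectation is zero, by translation invariance and $\int(v(x+r)-v(x))\,dx=0$. The first term equals $\theta$, so $\theta=0$. Thus $P$ satisfies (2.3) for intervals, and by consistency for all bounded Borel sets.

*The energy is finite.* Consider planar fields $E$ with $-{\rm div}\,E=2\pi(X-{\rm Leb})$, the charges lying on the real axis. Let $E_\eta$ be obtained by spreading each point charge over a circle of radius $\eta$. Up to normalization, the renormalized energy [24] of $X$ is the infimum over $E$ of

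$$\lim_{\eta\to0}\Big[\limsup_{L\to\infty}\frac1{2\pi L}\int_{[-L/2,L/2]\times\mathbb R}|E_\eta|^2+\ln\eta\Big].\tag{5.5}$$

The bracket is bounded below by a constant. The energy of $P$ is the expected energy of $X$.

Since $e_0$ is bounded, Fatou's lemma and translation invariance give

$$\int_0^\infty\mathbb E\big\lfloor\tfrac14(X-X')[0,r]^2\big\rfloor\,\frac{dr}{r^2}<\infty .\tag{5.6}$$

Let $\Sigma$ be the structure factor of $P$, so that ${\rm Var}\,X[0,r]=\int4k^{-2}\sin^2(kr/2)\,\Sigma(dk)$. The range $r\ge1$ in (5.6) shows that

$$\int_{|k|\le1}\frac{\Sigma(dk)}{|k|}<\infty .$$

For $r\le1/2$ we have $X'[0,r]=0$ with probability at least $1/2$. Also $\lfloor m^2/4\rfloor\ge\frac12\binom m2$. So (5.6) gives $\int_0^{1/2}\mathbb E\binom{X[0,r]}2r^{-2}dr<\infty$. Equivalently, the sum of $\ln^+(1/|x-y|)$ over pairs has finite mean per unit length.

Let $\chi$ be a smooth probability density of compact support on $\mathbb R$. The stationary field of $X*\chi-1$, defined by its spectral integral, has mean energy per unit length proportional to $\int|\hat\chi(k)|^2\,\Sigma(dk)/|k|$. This is finite. Add, for each point $x$, the field of $\delta_x-\chi(\cdot-x)$, which is $O(|z|^{-2})$ at large distance $|z|$. We obtain a stationary admissible field $E$ for which $E_1$ has finite mean energy per unit length.

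By integration by parts, passing from $E_1$ to $E_\eta$ adds $\ln(1/\eta)+O(1)$ for each point. It adds at most $C(1+\ln^+(1/|x-y|))$ for each pair at distance less than two, and nothing for other pairs. The ergodic theorem and Fatou's lemma now show that (5.5) has finite expectation.

Theorem A gives $P={\rm Sine}_\beta$. Together with (5.4), this completes the proof of Theorem 1. ∎

## VI. DISCUSSION AND CONSEQUENCES FOR THE ANDERSON MODEL

To compare with a disordered system we need only know that its local statistics are translation invariant. This requires no information about the transition.

Let $H_n=A_n+{\rm diag}(v_1,\dots,v_n)$. Here $A_n$ is any deterministic Hermitian matrix, for example the Laplacian on a cube of any dimension, and the $v_i$ are independent and identically distributed. Let $\lambda_i$ be the eigenvalues of $H_n$. Make one of two assumptions:

1. the energies $\varepsilon_n$ are deterministic, and $v_i$ has a density $g$ with $\sqrt g\in H^1(\mathbb R)$; or
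2. the law of $v_i$ is arbitrary, and $\varepsilon_n$ is drawn independently and uniformly from a window of width much larger than $1/n$.

**Corollary 9.** *Under either assumption, suppose that $\sum_i\delta_{cn(\lambda_i-\varepsilon_n)}$ converges in law to $P$, for a constant $c>0$. If $P\ne{\rm Sine}_\beta$, then no sequence of ensembles (2.1) has $\mathsf P^s\to P$ uniformly on a positive fraction of the positions. If the number variance of $P$ grows linearly, this holds for every $\beta>0$.*

*Proof.* Adding $t/(cn)$ to every $v_i$ translates the rescaled levels by $t$. In the first case this changes the law of $(v_i)$ by a squared Hellinger distance of at most $Cn(t/n)^2$. In the second case the same translation is achieved by moving $\varepsilon_n$, which changes its law by $o(1)$ in total variation. So $P$ is translation invariant, and Corollary 2 applies. The number variance of ${\rm Sine}_\beta$ grows at most logarithmically [25]. ∎

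Thus, if the critical statistics have the linear number variance seen in simulations, the agreement found in Ref. [6] cannot be made exact on a positive fraction of the spectrum by any change of $V$. A good approximate fit is not excluded.

Another unfolding does not help. Suppose that some increasing maps send the levels near a position $s$ to a translation-invariant limit of intensity one. By (L1) the mean counts converge. So these maps agree locally with $u-s$ in the limit, and $\mathsf P^s$ has the same limit.

Averaging over the position is a different matter, since it always produces a translation-invariant limit. Here Theorem 1 says the following. If the average of $\mathsf P^s$ over $[0,N]$ converges to a law other than ${\rm Sine}_\beta$, then a positive fraction of the laws $\mathsf P^s$ stay at a positive distance from $\mathcal S$.

Finally, the exceptional set in Theorem 1 is necessary, and its size cannot be reduced.

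**Proposition 10.** *Let $\beta>0$, $p_N\to0$ and $p_NN\to\infty$. There are weights for which $\mathsf P^s$ converges to the Poisson process uniformly on a set of measure $(1-o(1))p_NN$.*

*Proof.* Let $\mu_j$ be the law of $\pm e^{Lj}\xi$, where $\xi$ is uniform on $[1,2]$ and the sign is positive with probability $p_N$, independently of $\xi$. Take

$$\mu=\sum_{j=1}^Ne^{-\beta Lj(j-2)/2}\mu_j ,$$

a lacunary form of squared logarithmic confinement. The configurations in shells $j_1\le\dots\le j_N$ have total weight at most

$$C_N\exp\Big[\frac{\beta L}2\sum_i\big(i^2-(j_i-i)^2\big)\Big].$$

This order is attained for $j_i=i$, where the Vandermonde factor is asymptotic to $\prod_i|x_i|^{\beta(i-1)}$ as $L\to\infty$.

In this limit there is one level in each shell. The levels are independent, and each is positive with probability $p_N$. After unfolding, the positive levels occupy $N$ consecutive intervals of length $p_N$. Each interval independently contains one uniformly placed point with probability $p_N$. Let $L$ grow fast enough with $N$, and apply Poisson's limit theorem. ∎

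## VII. CONCLUSIONS

For every $\beta>0$ and arbitrary nonatomic weights, ${\rm Sine}_\beta$ is the only translation-invariant limit that the plasma (2.1) can have on a positive fraction of its unfolded spectrum. Any other bulk behavior, including that produced by weak confinement, comes with a loss of translation invariance that unfolding does not repair. An exact bulk theory of translation-invariant critical statistics with linear number variance must therefore go beyond the ensembles $\exp[-{\rm Tr}\,V(H)]$.

Two questions remain open. The proof uses compactness and gives no explicit $\delta(\epsilon)$; such a bound would limit how well these ensembles can imitate the critical statistics. We also do not know whether translation invariance of the two-level correlation function alone would suffice.
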